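# Kernel Score Estimation for Adaptive Detection: A Short Proof of the Rate Under the Exact Tail Condition on the Kernel

Claude

*Autonomous unpublished manuscript*

***Abstract*—Gustafsson, Hössjer, and Öberg analyzed an adaptive detector by bounding the mean squared error of a truncated kernel estimate of the score function $-f'/f$. Their main theorem gives the rate $n^{-4/9}$ when $f$ has three derivatives and satisfies certain moment and tail conditions. The kernel is positive and centered, with finite variance and a bounded logarithmic derivative. We give a short proof, based on one Taylor expansion and a division into two cases. It removes their comparison lemma and the two hypotheses behind that lemma. We require the kernel mass outside $[-t,t]$ to be $O(t^{-6})$. This condition is absent from the published statement, and we show that the statement is false for every kernel in their class that violates it. The theorem is thus proved for exactly those kernels for which it is true. The same risk inequality also gives their consistency theorem under its original hypotheses.**

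***Index Terms*—Adaptive detection, Fisher information, kernel estimate, rate of convergence, score function.**

## I. Introduction

The optimal detector of a weak known signal in additive noise with density $f$ is determined by the score function $\psi_0=-f'/f$. When $f$ is unknown, $\psi_0$ can be replaced by an estimate $\hat\psi_n$ computed from $n$ training samples. The resulting loss of efficacy is controlled by the risk

$$R_n=E\int(\hat\psi_n-\psi_0)^2f\,dy .$$

Kernel estimates of $\psi_0$ have long been used in adaptive estimation [1], [2], [10], and their smoothing parameters are studied in [6]. Gustafsson, Hössjer, and Öberg [4] applied them to detection. Their main result, [4, Theorem 4.5], bounds $R_n$ and yields $R_n=O(n^{-4/9})$ for a class of densities that includes the Cauchy density. More recent rates concern other estimators and other classes, such as sub-Gaussian densities with a Lipschitz score [11] and densities on a torus that are bounded away from zero [3]. These results do not contain the theorem of [4], and we know of no later proof of it.

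The difficulty lies in the denominator of the estimate. Let $f_h$ be the mean of the kernel density estimate with bandwidth $h$. In [4], Taylor remainders are divided by powers of $f_h$ and integrated over the whole line. This requires the comparison $f_{h'}\le Cf_h$ at every point and for all $0\le h'<h$. The comparison is [4, Lemma III.1]. Its proof writes the kernel as a mixture of uniform kernels, treats three ranges of scales, and uses one special hypothesis on $f$ and another on the kernel.

We show that no such comparison is needed. The moment conditions on $f$ provide a function $W$ with bounded $L^6$-norm and the following two properties.

- Where $f^{1/6}\ge 3hW$, Taylor's formula itself gives $f_h\ge f/2$, so the denominator is harmless.
- Where $f^{1/6}<3hW$, the density is so small that the trivial bound $|\hat\psi_n|\le C/h$ suffices.

In both cases the deterministic part of the integrand is at most $Ch^4W^6$. For kernels with a finite sixth moment, such as the logistic kernel used in [4], this argument needs only Taylor's formula, Jensen's inequality, and Fubini's theorem.

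One correction to the statement is unavoidable. In [4] the kernel $K$ is only assumed to have two moments. However, the Taylor remainders in [4, Appendix III] omit a factor $u^2$, and once it is restored that argument involves $\int u^6K(u)\,du$. We prove that the theorem holds for a kernel in the class of [4] if and only if $\int_{|u|>t}K\,du=O(t^{-6})$. Borderline kernels, which satisfy this condition but have an infinite sixth moment, take a short additional step using the Hardy–Littlewood maximal theorem.

Several ingredients are borrowed. The variance calculation in Lemma 3.1 is that of [4] and [10], and we repeat it in full. Ray and Schmidt-Hieber [8] bound the derivatives of a function by powers of the function, which makes it nearly constant on a local scale. We use that idea with an $L^6$-function in place of their constant. The maximal function estimate for borderline kernels follows a device used by Nguyen [7].

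Section II describes the detection problem and Section III the estimator. The theorems are stated in Section IV and proved in the Appendices. The proof of the main theorem consists of Appendices I and III.

## II. Detection Problem

### A. Efficacy

A minimum-distance M-detector selects the signal whose residuals $x_i$ minimize $\sum_i\rho(x_i)$. Put $\psi=\rho'$, and let $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ denote the inner product and norm of $L^2(f\,dy)$. The efficacy of the detector is

$$\mathcal E(\psi)=\langle\psi,\psi_0\rangle^2/\|\psi\|^2 ,$$

with $\mathcal E(0)=0$. Under the conditions of [5] and [4, Theorem 2.1], the limiting error probability for weak signals is $G(\mathcal E(\psi))$, where $G$ is a decreasing differentiable function determined by the signals. We use this formula only to interpret Corollary 4.4.

### B. Conditions on the Noise

We keep the labels of [4] for ease of comparison. Quotients with denominator $f$ are set to zero where $f=0$.

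ia) $f$ is absolutely continuous, and $I(f)=\|\psi_0\|^2$ is positive and finite.

ic) $f''$ is absolutely continuous, and
$$J(f):=\sum_{j=1}^3\int|f^{(j)}/f|^{6/j}f\,dy<\infty .$$

id) $\tau(x):=\int_{|y|>x}\psi_0^2f\,dy=O(x^{-2})$ as $x\to\infty$.

Two elementary facts take care of the zeros of $f$. First, an absolutely continuous function has derivative zero almost everywhere (a.e.) on its zero set. Hence $f'$, and under ic) also $f''$ and $f'''$, vanish a.e. on $\{f=0\}$. Second, for $0<\alpha<1$ and $x<y$,

$$|f^\alpha(y)-f^\alpha(x)|\le\int_x^y|\psi_0|f^\alpha\,dz . \tag{2.1}$$

This follows by integrating the derivative of $(f+\varepsilon)^\alpha$ and letting $\varepsilon\downarrow0$.

## III. Off-Line Estimator

Let $N_1,\dots,N_n$ be independent with density $f$. Given a bandwidth $h=h_n$ and a truncation point $a=a_n$, put

$$\hat f_n(y)=\frac1{nh}\sum_{i=1}^nK\Big(\frac{y-N_i}{h}\Big),\qquad \hat\psi_n(y)=-\frac{\hat f_n'(y)}{\hat f_n(y)}\,1_{|y|\le a}.$$

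The plug-in detector takes $\rho$ to be a primitive of $\hat\psi_n$. The following conditions on the kernel come from [4].

va) $K>0$.

vb) $K$ is differentiable, and $|K'|\le LK$ for a constant $L$.

vd) $\int u^2K\,du<\infty$ and $\int uK\,du=0$.

Multiplying $K$ by a constant does not change $\hat\psi_n$, so we take $\int K\,du=1$. Let $U$ be a random variable with density $K$, and define

$$f_h(y)=E\hat f_n(y)=Ef(y-hU),\qquad \psi_h=-f_h'/f_h .$$

Under ia) we have $f'\in L^1$ and $f_h'(y)=E\hat f_n'(y)=Ef'(y-hU)$. Condition vb) gives $|\hat f_n'|\le L\hat f_n/h$, and therefore

$$|\hat\psi_n|\le L/h,\qquad|\psi_h|\le L/h . \tag{3.1}$$

We measure the deterministic part of the error by

$$b_h=\begin{cases}|\psi_h-\psi_0|\sqrt f,&\text{where } f\le2f_h,\\[2pt] (L/h+|\psi_0|)\sqrt f,&\text{where } f>2f_h.\end{cases}$$

By (3.1), the second expression is an upper bound for $b_h$ at every point.

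*Lemma 3.1:* Assume ia), va), vb), and vd). Then

$$f_h(y)\,E\big(\hat\psi_n(y)-\psi_h(y)\big)^2\le\frac{4L^3}{nh^3},\qquad|y|\le a, \tag{3.2}$$

and

$$R_n\le2\int b_h^2\,dy+\frac{32L^3a}{nh^3}+\tau(a). \tag{3.3}$$

## IV. Asymptotics of the Off-Line Estimator

### A. Consistency

*Theorem 4.1:* Assume ia), va), vb), and vd). If $h_n\to0$, $a_n\to\infty$, and $a_n/(nh_n^3)\to0$, then $R_n\to0$.

This is [4, Theorem 4.2], with convergence in mean instead of convergence in probability. The proof in [4] refers to [2] for two of its three terms. The proof in Appendix II is self-contained.

### B. Rate of Convergence

The tail condition on the kernel is the following.

vf) There is a constant $\kappa$ such that $P(|U|>t)\le\kappa t^{-6}$ for all $t>0$.

It holds whenever $EU^6<\infty$.

*Theorem 4.2 (Main Theorem):* Assume ia), ic), va), vb), vd), and vf). There is a constant $C$, depending only on $K$, such that for all $n\ge1$, $h>0$, and $a>0$,

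$$R_n\le CJ(f)\,h^4+\frac{32L^3a}{nh^3}+\int_{|y|>a}\psi_0^2f\,dy . \tag{4.1}$$

If id) also holds, $h_n\to0$, and $a_n=C_1h_n^{-2}$ with $C_1>0$, then

$$R_n=O(h_n^4+n^{-1}h_n^{-5}). \tag{4.2}$$

The order of this bound is minimized by $h_n=C_2n^{-1/9}$ with $C_2>0$, which gives

$$R_n=O(n^{-4/9}). \tag{4.3}$$

These are the three conclusions of [4, Theorem 4.5]. That theorem also assumes the following two conditions, which we do not need.

ie) Let $\bar f_\delta(y)$ be the mean of $f$ over $[y-\delta,y+\delta]$. There are $c_0,\delta_0>0$ such that $\bar f_\delta\ge c_0\bar f_{\delta'}$ everywhere whenever $0<\delta'<\delta\le\delta_0$.

ve) $-u^2K'(u)$ is nonincreasing for large $u$.

On the other hand, it omits vf). The next result shows that vf) cannot be omitted for any kernel, even when ie) is assumed.

*Proposition 4.3:* Let $K$ satisfy va), vb), and vd), but not vf). Let $h_n=C_2n^{-1/9}$ and $a_n=C_1h_n^{-2}$. Then there is a density satisfying ia), ic), id), and ie) for which

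$$\limsup_{n\to\infty}n^{4/9}R_n=\infty .$$

For example, $K(u)\propto(1+u^2)^{-2}$ satisfies va), vb), vd), and ve), but not vf). All three conclusions of [4, Theorem 4.5] fail for this kernel.

### C. Error Probability

Projecting $\psi_0$ onto the line spanned by $\psi$ gives

$$0\le I(f)-\mathcal E(\psi)=\min_{c\in\mathbb R}\|\psi_0-c\psi\|^2\le\|\psi-\psi_0\|^2 .$$

If $f$ is symmetric, then $\bar\psi_n(y)=\frac12(\hat\psi_n(y)-\hat\psi_n(-y))$ is the orthogonal projection of $\hat\psi_n$ onto the odd functions. Since $\psi_0$ is then odd, $\|\bar\psi_n-\psi_0\|\le\|\hat\psi_n-\psi_0\|$. Markov's inequality and the differentiability of $G$ at $I(f)$ now give the counterparts of [4, Corollaries 4.4 and 4.6].

*Corollary 4.4:* The difference $G(\mathcal E(\hat\psi_n))-G(\mathcal E(\psi_0))$ is $o_p(1)$ under the assumptions of Theorem 4.1, and $O_p(n^{-4/9})$ under those of (4.3). If $f$ is symmetric, the same holds for $\bar\psi_n$.

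## Appendix I: Proof of Lemma 3.1

Since $\inf K=0$, we have $K\le\int|K'|\,du\le L$. Thus $K^2\le LK$ and $(K')^2\le L^3K$. Bounding the variance of each summand by its second moment gives

$$\operatorname{Var}\hat f_n(y)\le\frac{Lf_h(y)}{nh},\qquad\operatorname{Var}\hat f_n'(y)\le\frac{L^3f_h(y)}{nh^3}.$$

On $[-a,a]$,

$$(\hat\psi_n-\psi_h)f_h=\hat\psi_n(f_h-\hat f_n)+(f_h'-\hat f_n').$$

Square this identity, take expectations, and use (3.1). The result is (3.2).

It follows that on $[-a,a]$,

$$f\,E(\hat\psi_n-\psi_0)^2\le2b_h^2+\frac{16L^3}{nh^3}.$$

Indeed, where $f\le2f_h$ we insert $\psi_h$ and apply (3.2), and where $f>2f_h$ we apply (3.1). Integrating over $[-a,a]$ and adding $\tau(a)$ proves (3.3). □

## Appendix II: Proof of Theorem 4.1

Here and in Appendix III, $C$ denotes constants that depend only on $K$. By (3.3), it is enough to show that $\int b_h^2\,dy\to0$ as $h\to0$. Put $\gamma=\psi_0^2f\in L^1$ and

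$$q_h(y)=E\Big[\gamma(y-hU)+U^2\int_0^1\gamma(y-\lambda hU)\,d\lambda\Big].$$

By continuity of translations in $L^1$ and dominated convergence, we have $f_h\to f$, $f_h'\to f'$, and $q_h\to q:=(1+EU^2)\gamma$, all in $L^1$.

Since $|f'|=\sqrt{\gamma f}$ a.e., the Cauchy–Schwarz inequality gives $\psi_h^2f_h\le q_h$. The triangle inequality in $L^2(K\,du)$ and (2.1) with $\alpha=1/2$ give

$$\big(\sqrt{f_h(y)}-\sqrt{f(y)}\big)^2\le E\big(\sqrt{f(y-hU)}-\sqrt{f(y)}\big)^2\le h^2q_h(y).$$

Hence $\psi_h^2f\le2q_h$ where $f\le2f_h$, and $f\le12h^2q_h$ where $f>2f_h$. In both cases $b_h^2\le C(q_h+\gamma)$, so

$$\int b_h^2\,dy\le\int\min\{b_h^2,\,C(q+\gamma)\}\,dy+C\int|q_h-q|\,dy .$$

Every sequence $h\to0$ has a subsequence along which $f_h\to f$ and $f_h'\to f'$ a.e. Along it $b_h\to0$ a.e., and the right-hand side tends to zero by dominated convergence. □

## Appendix III: Proof of Theorem 4.2

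By (3.3), it is enough to show that $\int b_h^2\,dy\le CJ(f)h^4$. This gives (4.1), and (4.2) and (4.3) follow by substitution. Parts A and B are the complete proof when $EU^6<\infty$. Part C covers the remaining kernels.

### A. Taylor Expansion

Put

$$r=f^{1/6},\qquad g=r\max_{1\le j\le3}|f^{(j)}/f|^{1/j},\qquad\Gamma(y,t)=\Big(\int_0^1g(y+\lambda t)^3\,d\lambda\Big)^{1/3}.$$

Then $\int g^6dy\le J(f)$, and $|f^{(j)}|\le g^jr^{6-j}$ a.e. for $j=1,2,3$. Below, functions written without an argument are evaluated at $y$, and $\Gamma=\Gamma(y,t)$. By (2.1) and Jensen's inequality,

$$|r(y+\lambda t)-r(y)|\le|t|\Gamma,\qquad0\le\lambda\le1. \tag{A1}$$

For $j=0,1$, the Taylor remainder

$$\Delta_j(t)=f^{(j)}(y+t)-f^{(j)}(y)-tf^{(j+1)}(y)=t^2\int_0^1(1-\lambda)f^{(j+2)}(y+\lambda t)\,d\lambda$$

therefore satisfies

$$|\Delta_j(t)|\le t^2\,\Gamma^{j+2}(r+|t|\Gamma)^{4-j}. \tag{A2}$$

Since $EU=0$, we have $f_h^{(j)}-f^{(j)}=E\Delta_j(-hU)$.

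Suppose that $EU^6<\infty$. Put $Z=(1+|U|)\Gamma(y,-hU)$ and $W=(g^6+EZ^6)^{1/6}$. By Jensen's inequality and Fubini's theorem, $\int\Gamma(y,t)^6dy\le\int g^6dy$ for every $t$. Hence

$$W\ge g,\qquad\int W^6dy\le CJ(f). \tag{A3}$$

By (A2), $|\Delta_j(-hU)|\le h^2Z^{j+2}(r+hZ)^{4-j}$. Expanding the power and using $EZ^k\le W^k$ for $k\le6$, we obtain

$$|f_h^{(j)}-f^{(j)}|\le h^2W^{j+2}(r+hW)^{4-j},\qquad j=0,1. \tag{A4}$$

### B. The Two Cases

This part uses only (A3) and (A4). Where $f=0$ we have $b_h=0$. At almost every other point $|\psi_0|\le W/r$, and one of two cases occurs.

*Case 1: $r<3hW$.* The trivial bound gives

$$b_h\le(L/h+W/r)\,r^3\le(27L+9)\,h^2W^3 .$$

*Case 2: $r\ge3hW$.* Since $(4/3)^4<4$, (A4) gives

$$|f_h-f|\le4h^2W^2r^4\le\tfrac49f,\qquad|f_h'-f'|\le4h^2W^3r^3 .$$

In particular $f\le2f_h$. The identity $(\psi_0-\psi_h)f_h=(f_h'-f')+\psi_0(f_h-f)$ now yields

$$b_h\le\frac2{r^3}\Big(4h^2W^3r^3+\frac Wr\,4h^2W^2r^4\Big)=16\,h^2W^3 .$$

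Thus $b_h^2\le Ch^4W^6$ a.e., and (A3) gives $\int b_h^2\,dy\le CJ(f)h^4$, as required.

### C. Borderline Kernels

It remains to find a function $W$ satisfying (A3) and (A4) when vf) holds but $EU^6=\infty$. The Hardy–Littlewood maximal theorem [9, Ch. I, Theorem 1] states that, for $v\in L^2(\mathbb R)$, the function $Mv(y)=\sup_t\int_0^1|v(y+\lambda t)|\,d\lambda$ satisfies $\int(Mv)^2dy\le C\int v^2dy$. Taking $v=g^3$, we see that $H(y)=\sup_t\Gamma(y,t)\ge g(y)$ satisfies $\int H^6dy\le CJ(f)$. Define

$$w(y)=E\big[f(y-hU)\,1\{r(y-hU)>2r(y)\}\big],\qquad W=AH+w^{1/6}/h,$$

where $A=9E(1+|U|)^5$ is finite by vf).

By (A1), $r(x)>2r(x+hU)$ implies $h|U|H(x)>r(x)/2$. Substituting $x=y-hU$ and using vf), we get

$$\int w\,dy\le\int r(x)^6\,P\big(2h|U|H(x)>r(x)\big)\,dx\le64\kappa h^6\int H^6dx .$$

This proves (A3).

For $j=1$, (A2) gives $E|\Delta_1(-hU)|\le Ah^2H^3(r+hH)^3$, which implies (A4).

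For $j=0$, (A2) gives $|\Delta_0(t)|\le16t^2H^2r^4$ when $|t|H\le r$. When $|t|H>r$, we bound the three terms of $\Delta_0$ separately and get $|\Delta_0(t)|\le f(y+t)+2t^2H^2r^4$. Here $f(y+t)\le64r^6\le64t^2H^2r^4$ unless $r(y+t)>2r(y)$. Consequently,

$$|f_h-f|\le66(EU^2)h^2H^2r^4+w\le h^2W^2r^4+h^6W^6\le h^2W^2(r+hW)^4 .$$

So (A4) holds for $j=0$ as well, and Part B applies. □

## Appendix IV: Proof of Proposition 4.3

This appendix is not used in the proofs above. We construct a density with small oscillating bumps, which are covered by the mass that the tail of $K$ carries over from a bump at the origin. After reflecting the problem if necessary, we may assume that $\sup_{t>0}t^6P(U>t)=\infty$.

*Choice of bandwidths.* For each integer $k\ge1$,

$$\limsup_{n\to\infty}h_n^{-6}P(|h_nU-3k|\le1/4)=\infty . \tag{A5}$$

To see this, note that $h_{n+1}/h_n\to1$, so each large $t$ has an $n$ with $3k-1/4\le h_nt\le3k$. If (A5) failed, we would get $P(t<U\le\beta t)=O(t^{-6})$ with $\beta=1+1/(12k)$. Summing over $t,\beta t,\beta^2t,\dots$ would then give $P(U>t)=O(t^{-6})$, a contradiction.

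We can therefore choose $n_1<n_2<\cdots$ such that $a_{n_k}\ge3k+1$ and

$$m_k:=P(|h_{n_k}U-3k|\le1/4)\ge8^kh_{n_k}^6 .$$

*The density.* Put $\omega_k=km_k^{-1/6}\ge k$ and $p(y)=(1-y^2)_+^6$. With a normalizing constant $c$, define

$$f(y)=c\Big[p(y)+\sum_{k\ge1}2^{-k}\omega_k^{-6}\,p(y-3k)\,(2+\sin\omega_ky)\Big].$$

The terms have disjoint supports, and $f\in C^3$. In what follows, $C$ and $c'$ are positive constants independent of $k$ and $y$.

We have $|p^{(j)}|\le Cp^{1-j/6}$ for $j\le3$. By Leibniz' rule, $|f^{(j)}/f|\le C\omega_k^j\,p(y-3k)^{-j/6}$ on the $k$th bump. With $r$ and $g$ as in Appendix III, it follows that $g$ is bounded, and that $g^6\le C2^{-k}$ and $\psi_0^2f\le g^2r^4\le C2^{-k}$ on the $k$th bump. This proves ia), ic), and id).

To verify ie), note that on $[-1/2,\infty)$ the function $p$ lies within a factor $2^6$ of the convex function $(1-y)_+^6$. The symmetric averages of a convex function are nondecreasing in $\delta$. Since $p$ is even, it satisfies ie) with $\delta_0=1/2$ and $c_0=2^{-12}$. Multiplication by a function with values in $[1,3]$ costs at most a factor $3$. Translations and sums with positive coefficients preserve the inequality. Hence $f$ satisfies ie).

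*The risk.* Let $k$ be large, $n=n_k$, $h=h_{n_k}$, and $D_k=[3k-\frac12,3k+\frac12]$. On $D_k$,

$$f_h(y)\ge c\,Ep(y-hU)\ge c\,p(3/4)\,m_k\ge f(y).$$

Since $|f'|\le Cf^{5/6}$, Jensen's inequality gives $|f_h'|\le Cf_h^{5/6}$. Thus, on $D_k$,

$$|\psi_h|\le Cm_k^{-1/6}=C\omega_k/k,\qquad|\psi_0|\ge\tfrac13\omega_k|\cos\omega_ky|-C .$$

The part of $D_k$ where $|\cos\omega_ky|\ge1/2$ has length at least $1/2$. On it, $|\psi_h-\psi_0|\ge\omega_k/7$ and $f\ge c\,p(1/2)\,2^{-k}\omega_k^{-6}$. Therefore

$$\int_{D_k}(\psi_h-\psi_0)^2f\,dy\ge c'2^{-k}\omega_k^{-4}\ge c'2^kk^{-4}h^4 .$$

Since $f\le f_h$ on $D_k\subset[-a_n,a_n]$, (3.2) gives

$$E\int_{D_k}(\hat\psi_n-\psi_h)^2f\,dy\le\frac{4L^3}{nh^3}\le Ch^6 .$$

Hence $R_{n_k}/h_{n_k}^4\ge\frac12c'2^kk^{-4}-Ch_{n_k}^2\to\infty$. □

## References

[1] P. J. Bickel, "On adaptive estimation," *Ann. Statist.*, vol. 10, pp. 647–671, 1982.

[2] P. J. Bickel, C. A. J. Klaassen, Y. Ritov, and J. A. Wellner, *Efficient and Adaptive Estimation for Semiparametric Models*. Baltimore, MD: Johns Hopkins Univ. Press, 1993.

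[3] T. Bonis, T. M. Pham Ngoc, and V. C. Tran, "Optimal score function estimation via derivative constraints," arXiv:2606.19084, 2026.

[4] R. T. Gustafsson, O. G. Hössjer, and T. Öberg, "Adaptive detection of known signals in additive noise by means of kernel density estimators," *IEEE Trans. Inform. Theory*, vol. 43, 1997.

[5] O. Hössjer and M. Mettiji, "Robust multiple classification of known signals in additive noise—An asymptotic weak signal approach," *IEEE Trans. Inform. Theory*, vol. 39, pp. 594–608, 1993.

[6] E. Mammen and B. U. Park, "Optimal smoothing in adaptive location estimation," *J. Statist. Plann. Inference*, vol. 58, pp. 333–348, 1997.

[7] H.-M. Nguyen, "Some new characterizations of Sobolev spaces," *J. Funct. Anal.*, vol. 237, pp. 689–720, 2006.

[8] K. Ray and J. Schmidt-Hieber, "A regularity class for the roots of non-negative functions," arXiv:1510.09054, 2015.

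[9] E. M. Stein, *Singular Integrals and Differentiability Properties of Functions*. Princeton, NJ: Princeton Univ. Press, 1970.

[10] C. J. Stone, "Adaptive maximum likelihood estimators of a location parameter," *Ann. Statist.*, vol. 3, pp. 267–284, 1975.

[11] A. Wibisono, Y. Wu, and K. Y. Yang, "Optimal score estimation via empirical Bayes smoothing," arXiv:2402.07747, 2024.
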